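\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\cd}{\mathcal{D}}
\newcommand{\swo}{\mathsf{SWO}}
\newcommand{\Binom}{\mathsf{Binom}}
\newcommand{\regroup}{\mathsf{regroup}}
\newcommand{\oshuffle}{\mathsf{oblshuffle}}

\begin{document}
\title{A Direct Oblivious Sampling Algorithm for Private Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of drawing secret samples from a dataset kept in untrusted memory.
Sasy and Ohrimenko showed that an epoch of samples, drawn without replacement or by Poisson sampling, can be extracted obliviously from $n$ elements with $O(cn)$ accesses and $O(n^{1/c})$ private memory.
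Their proof combines an oblivious shuffle with a relabelling lemma and an analysis of what the algorithms reveal.
We prove the same bounds from first principles, with one algorithm for both sampling methods.
Requests travel to the data and back through a fixed sequence of padded buckets, and the only probabilistic step in the analysis is a union bound showing that no bucket overflows.
\end{abstract}

\section{Introduction}

Medical, financial and other sensitive records are often analyzed on machines that their owners do not control.
A trusted execution environment (TEE) keeps such records encrypted outside the processor, and differential privacy limits what the results disclose.
Running each query on a random sample improves the privacy guarantee, provided the sample stays secret.
Since the host sees every address the TEE touches, the sampled records cannot simply be fetched.

\paragraph{Sampling through shuffles}
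Sasy and Ohrimenko~\cite{SO} solved this problem at a constant amortized cost per sampled element.
They shuffle the dataset obliviously, replicate elements according to a template of random samples, shuffle again, and open labels that say where each copy belongs.
The complete proof has three parts.
The first is the construction and overflow analysis of the Melbourne shuffle~\cite{Melbourne}, which supplies the cost bound.
The second shows that the samples are correctly distributed, although the replicated elements are not those named in the template.
The third shows that the opened labels are harmless.
Poisson sampling needs a second algorithm with different labels.

\paragraph{Sampling directly}
A known way to build a shuffle is to send elements to random destinations through a butterfly network of padded buckets~\cite{Bucket,RS}.
Such a network only needs its traffic to be evenly spread.
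We observe that the requests made by independent samples are spread evenly enough, even though some elements are requested many times and others never.
The network can therefore serve these requests as they are.
Every request receives the element it asked for, so there is no relabelling to justify.
Every address is fixed in advance, so there is no leakage to analyze.
Only the overflow bound remains.

\paragraph{Contributions}
\textbf{(i)} We give a self-contained proof of the oblivious sampling result of~\cite{SO} (Theorem~\ref{thm:main}) that assumes no oblivious shuffle, sort or RAM;
\textbf{(ii)} We treat both sampling methods with the same algorithm and the same estimate;
\textbf{(iii)} We evaluate random permutations at most $n$ times, where the replication scan of~\cite{SO} makes up to $nk$ evaluations for $k$ samples.

\section{Notation and Background}

We write $[n]=\{1,\dots,n\}$.
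The dataset is an array $\cd[1],\dots,\cd[n]$, and the key of an element is its index.

\paragraph{Trusted execution environment}
We use the model of~\cite{SO}.
The TEE has a small private memory and a large external memory, both measured in cells.
A cell holds one element and $O(1)$ integers.
Cells are freshly encrypted whenever they are written out, so real and dummy cells look alike.
The adversary sees the \emph{trace}, that is, the sequence of external addresses read and written.
As in~\cite{SO}, we analyze permutations as uniformly random and charge $O(1)$ cells for storing one.
An implementation would use a pseudo-random permutation.

\paragraph{Data-oblivious algorithms}
A sampling algorithm is oblivious if its traces cannot be distinguished, whichever dataset of size $n$ it is given and whichever samples it draws.
Our algorithm meets this condition by always producing the same trace.

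\paragraph{Sampling methods}
Take independent uniform permutations $\rho_1,\dots,\rho_k$ of $[n]$ and, independently of them, sizes $m_1,\dots,m_k$.
Sample $i$ consists of the keys $\rho_i(1),\dots,\rho_i(m_i)$.
Following~\cite{SO}, we obtain both methods by choosing the sizes.

For \emph{sampling without replacement} ($\swo$), $m$ divides $n$, $k=n/m$ and every $m_i=m$.
The samples are independent uniform $m$-subsets of $[n]$.

For \emph{Poisson sampling} with rate $\gamma$, the $m_i$ are independent $\Binom(n,\gamma)$ variables.
A sample then equals a given set of size $a$ with probability
$\binom na\gamma^a(1-\gamma)^{n-a}/\binom na=\gamma^a(1-\gamma)^{n-a}$, as required.

The desired output is an encrypted array $S$ of $n$ \emph{slots}.
Let $k'\le k$ be the largest index with $m_1+\dots+m_{k'}\le n$; for $\swo$ we have $k'=k$.
The array lists the elements of samples $1,\dots,k'$ in order, each with its sample id.
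Any remaining slots are \emph{empty} and hold dummies.
For a nonempty slot $s$, we write $f(s)$ for the key that belongs in it.

\section{Oblivious Sampling Algorithm}

In this section we prove the following form of the result of~\cite{SO}.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $c\ge1$ be integers.
For both $\swo$ and Poisson sampling, Algorithm~\ref{alg:main} makes $O(cn)$ external accesses and uses $O(n^{1/c})$ private memory.
Its trace is determined by $n$ and $c$.
It returns the array $S$ of the samples it draws, except with probability at most
\[
\delta=2cn\cdot 2^{-12n^{1/(2c)}}.
\]
\end{theorem}

The implied constants are absolute, and a sample need not fit in private memory.
The error $\delta$ is negligible for every constant $c$, and more generally whenever $n^{1/c}=\omega(\log^2n)$.
A negligible error is also implicit in the $O(cn)$ bound of~\cite{SO}, because the Melbourne shuffle fails when one of its padded batches overflows.

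\subsection{Oblivious sampling without replacement ($\swo$)}\label{sec:swo}

Let each nonempty slot $s$ issue a \emph{request}, a cell that holds $s$, $f(s)$, the sample id, and room for an element.
Picture this request as the point $(s,f(s))$ of a square, with slots running horizontally and keys vertically.
A narrow vertical strip contains the requests for a short piece of $S$.
A narrow horizontal strip contains the requests that a short piece of $\cd$ can answer.
We turn vertical strips into horizontal ones, and back, through a sequence of tilings by rectangles of equal area.

\paragraph{Preliminaries}
Let $N$ and $B$ be the least powers of two with $N\ge n$ and $B\ge n^{1/(2c)}$.
Then $2\le B\le N<2n$ and $B^{2c}\ge N$.
For each \emph{level} $\ell\in[2c]$, cut $[N]\times[N]$ into a grid of \emph{tiles} of width and height
\[
w_\ell=\min(B^\ell,N),\qquad h_\ell=NB/w_\ell .
\]
Both are powers of two between $B$ and $N$.
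Every level has $N/B$ tiles of area $NB$.
The tiles of level $1$ are vertical strips of $B$ slots, and those of level $2c$ are horizontal strips of $B$ keys.

Each tile has a \emph{bucket} of $Z=12B$ external cells, which stores the requests lying in the tile and is padded with dummies.
Buckets are always read and written in full.
A tile \emph{overflows} if it contains more than $Z$ requests, in which case the surplus is silently dropped.

\paragraph{Description}
To move requests between levels $\ell$ and $\ell+1$, cut the square into \emph{blocks} of width $w_{\ell+1}$ and height $h_\ell$.
Put $r=w_{\ell+1}/w_\ell=h_\ell/h_{\ell+1}\le B$.
A block consists of $r$ tiles of level $\ell$ placed side by side.
It also consists of $r$ tiles of level $\ell+1$ placed one above another.

The procedure $\regroup(\ell,\ell+1)$ visits the blocks in a fixed order.
For each block it reads the $r$ buckets of level $\ell$, redistributes their requests in private memory, and writes the $r$ buckets of level $\ell+1$.
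The procedure $\regroup(\ell+1,\ell)$ does the same with the two levels exchanged.
Algorithm~\ref{alg:main} uses them to make one round trip.

\begin{algorithm}[h]
\caption{Oblivious sampling: takes an encrypted dataset $\cd$ and returns the array $S$.}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Generate the requests in slot order, $B$ slots at a time, and write the buckets of level $1$.\label{line:draw}
\STATE For $\ell=1,\dots,2c-1$, run $\regroup(\ell,\ell+1)$.
\STATE For each tile $[N]\times J$ of level $2c$, read its bucket and all $\cd[j]$ with $j\in J\cap[n]$. Copy into each request the element it names, and write the bucket back.\label{line:answer}
\STATE For $\ell=2c-1,\dots,1$, run $\regroup(\ell+1,\ell)$.
\STATE For each tile $I\times[N]$ of level $1$, read its bucket. For each $s\in I\cap[n]$ in order, write to $S[s]$ the element and sample id in request $s$, or a dummy if there is no such request.\label{line:out}
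\end{algorithmic}
\end{algorithm}

\paragraph{Example}
Let $n=8$, $m=2$ and $c=2$, so that $N=8$ and $B=2$.
Suppose the samples are $(3,7)$, $(7,2)$, $(5,3)$ and $(8,3)$.
Writing $j_s$ for the request of slot $s$ for key $j$, the buckets are as follows.
\[
\begin{array}{c|c|cccc}
\text{level}&\text{tile shape}&\multicolumn{4}{c}{\text{buckets}}\\\hline
1&2\times8&\{3_1,7_2\}&\{7_3,2_4\}&\{5_5,3_6\}&\{8_7,3_8\}\\
2&4\times4&\{3_1,2_4\}&\{7_2,7_3\}&\{3_6,3_8\}&\{5_5,8_7\}\\
3,4&8\times2&\{2_4\}&\{3_1,3_6,3_8\}&\{5_5\}&\{7_2,7_3,8_7\}
\end{array}
\]
In the last row, one read of $\cd[3]$ answers three requests.
They then move back up the table to slots $1$, $6$ and $8$.

\paragraph{Correctness}
Suppose no tile overflows.
After every regrouping, each request is in the bucket of the tile that contains it.
Hence Line~\ref{line:answer} puts $\cd[f(s)]$ into request $s$, and Line~\ref{line:out} delivers it to $S[s]$.

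A union bound (Lemma~\ref{lem:load} in Appendix~\ref{app:load}) shows that a rectangle of area $A$ contains $Z$ or more requests with probability at most $(eA/(nZ))^Z$.
A tile has area $NB<2nB$, so it overflows with probability at most $(e/6)^Z<2^{-Z}$.
There are $2cN/B\le2cn$ tiles, and the same tiles serve both directions.
Since $Z\ge12n^{1/(2c)}$, the probability that any of them overflows is at most $\delta$.

\paragraph{Security and performance}
Every address in Algorithm~\ref{alg:main} is fixed by $n$ and $c$, whether or not a tile overflows.
This proves obliviousness.

A level occupies $ZN/B=12N$ cells, and the algorithm makes $O(c)$ passes over levels, so it makes $O(cn)$ accesses.
A regrouping holds at most $B$ buckets at once, which is $12B^2\le48n^{1/c}$ cells.
The other lines need $O(B)$ cells.
In particular, Line~\ref{line:draw} keeps only one bucket, the current $\rho_i$ and a few counters.
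It evaluates a permutation once per request.
This proves Theorem~\ref{thm:main} for $\swo$.

\paragraph{Observations}
The proof applies unchanged to any prescribed sizes with $\sum_i m_i=n$, and further epochs are obtained by repeating it with fresh randomness.
For $m=n$ the algorithm is itself an oblivious shuffle.
We have not optimized the constant $12$.
For $n=60{,}000$ and $c=2$ there are $2^{14}$ tiles and $Z=192$, so the error is at most $2^{-178}$.

If the output must be exactly distributed, keep a copy of the original requests and, after an overflow, fill each slot by scanning all of $\cd$.
The output is then always correct, and the trace departs from the fixed one with probability at most $\delta$.

The result of~\cite{SO} can also be read as a reduction of sampling to two calls of an arbitrary oblivious shuffle.
Appendix~\ref{app:shuffle} gives a short proof of that form too, again without relabelling.
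Theorem~\ref{thm:main} does not depend on it.

\subsection{Oblivious Poisson sampling}

Here the sample sizes, their boundaries and the number $k'$ must also stay hidden.
We run the same algorithm.
Line~\ref{line:draw} draws $m_i$ when it reaches sample $i$.
It stops issuing requests after sample $k$, or at the first sample that does not fit in the remaining slots, but it still writes every bucket of level $1$.
Empty slots have no requests, so Line~\ref{line:out} fills them with dummies.

Lemma~\ref{lem:load} holds for every choice of sizes, so the correctness argument is unchanged.
The trace and the memory bound are those of \S\ref{sec:swo}.
In particular, the trace says nothing about the sizes or $k'$.
This completes the proof of Theorem~\ref{thm:main}.
As in~\cite{SO}, a query that later reads $S$ must avoid exposing the boundaries through its own accesses.

\section{Related work}

The problem, the bounds, the description of samples by permutations and the output format for Poisson sampling are due to Sasy and Ohrimenko~\cite{SO}.
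Luo \emph{et al.}~\cite{Luo} generate batches of samples at near-linear cost in secure multi-party computation.
Halevi and Kushilevitz~\cite{HK} study oblivious RAM for clients that only fetch random elements, with sampling as an application.
Sampling can also be reduced to the general send-receive primitive (see~\cite{RS}), which rests on oblivious sorting.

The network we use is not new.
Our tiles are a drawing of the bucket butterfly of Asharov \emph{et al.}~\cite{Bucket}, in the multi-way form of Ramachandran and Shi~\cite{RS}.
Hiding random loads by padding already appears in the Melbourne shuffle~\cite{Melbourne}.
Routing to random destinations goes back to Valiant and Brebner~\cite{VB}, and returning answers along the paths of their requests is familiar from the emulation of shared memory, as in Ranade~\cite{Ranade}.
Lemma~\ref{lem:load} is the usual balls-and-bins estimate.
Our contribution is to run the network on the sample requests themselves, which makes the other layers of the proof unnecessary.

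The earlier routes to the $O(cn)$ bound that we know all build a shuffle or a sort and then add a reduction.
The simplest suitable shuffle we know is that of~\cite{Bucket,RS}.
Its proof needs the network, an overflow bound, and an argument that the final bucket loads may be revealed.
Our whole proof uses only the first two of these.

\appendix

\section{Details of the Overflow Bound (\S\ref{sec:swo})}\label{app:load}

\begin{lemma}\label{lem:load}
Fix the sample sizes, sets $I,J\subseteq[N]$ and an integer $Z\ge1$.
The probability that $I\times J$ contains at least $Z$ requests is at most $\bigl(e|I||J|/(nZ)\bigr)^Z$.
\end{lemma}

\begin{proof}
All keys lie in $[n]$, so we may assume $J\subseteq[n]$.
Fix $Z$ nonempty slots in $I$.
If $t$ of them belong to sample $i$, their keys are the values of $\rho_i$ at $t$ distinct points.
These all lie in $J$ with probability $\binom{|J|}{t}/\binom nt\le(|J|/n)^t$.
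The $\rho_i$ are independent, so all $Z$ keys lie in $J$ with probability at most $(|J|/n)^Z$.
There are at most $\binom{|I|}{Z}\le(e|I|/Z)^Z$ ways to choose the slots.
\end{proof}

\section{Details of Sampling with a Given Shuffle (\S\ref{sec:swo})}\label{app:shuffle}

Suppose we are given a procedure $\oshuffle(X,\pi)$ that moves each $X[x]$ to position $\pi(x)$, with a trace whose distribution does not depend on $X$ or $\pi$.
The reduction below follows the permute--replicate--permute pattern of~\cite{MS,SO} and uses dummy reads as in square-root ORAM~\cite{GO}.
Like~\cite{SO}, it assumes that any $m_i$ and $\rho_i^{-1}(j)$ can be recomputed on demand from a seed.

\begin{proposition}
For every fixed choice of samples, $S$ can be computed with two shuffles of $n$ cells, $n$ further reads and $n$ further writes, and $O(1)$ further private cells.
The distribution of the trace depends on neither $\cd$ nor the samples.
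\end{proposition}

\begin{proof}
List the slots as $\beta(1),\dots,\beta(n)$ in order of their keys, with empty slots last and ties broken by slot number.
Call $t$ \emph{fresh} if $\beta(t)$ is nonempty and is the first slot in the list with its key.
For fresh $t$ put $\alpha(t)=f(\beta(t))$.
There are as many other values of $t$ as there are unused keys, so let $\alpha$ run through the unused keys at those values, in increasing order.
Then $\alpha$ and $\beta$ are permutations of $[n]$ determined by the samples.

Choose independent uniform permutations $\pi,\sigma$ and compute $X=\oshuffle(\cd,\pi)$.
For $t=1,\dots,n$, read $X[\pi(\alpha(t))]$, and keep this element if $t$ is fresh.
Then write to $Y[\sigma(\beta(t))]$ the element kept most recently, with the sample id of slot $\beta(t)$, or a dummy if that slot is empty.
Finally return $\oshuffle(Y,\sigma^{-1})$.

Each nonempty slot $s$ receives $\cd[f(s)]$, so the result is $S$.
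The read and write addresses form the sequences $\pi\circ\alpha$ and $\sigma\circ\beta$, which are independent uniform permutations whatever the samples are.

It remains to enumerate $\alpha$ and $\beta$ in constant space.
Key $j$ is in sample $i\le k'$ exactly when $\rho_i^{-1}(j)\le m_i$, and its slot is then $m_1+\dots+m_{i-1}+\rho_i^{-1}(j)$.
A loop over $j$ with an inner loop over $i$ therefore lists the nonempty slots in the order $\beta$, and the empty slots follow.
A second cursor, using the same test, lists the unused keys.
\end{proof}

\end{document}
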